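# Robust Dual Control with Finite-Horizon Guarantees based on Two-Sided Covariance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust dual control of linear systems with Gaussian noise and a Gaussian prior. The gain-scheduling design of Venkatasubramanian, Köhler, Berberich and Allgöwer assumes that exploration produces a predicted covariance. We remove this assumption. Every feasible point of one semidefinite program gives an exploration policy and a scheduled controller which, with probability at least $1-\delta$, respect a cost bound and achieve quadratic performance after a fixed finite time. The program is feasible for some choice of its parameters exactly when the initial credible set is quadratically stabilizable and each plant in it can meet the specification individually. Its cost is also asymptotically optimal, for long horizons and either a small initial set or a short pilot phase. The comparison is with all adaptive policies of bounded average power and moderate terminal state that deliver the same kind of certificate.

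## I. Introduction

In *dual control*, the input must both regulate an uncertain system and reveal its dynamics [1]. The exact dynamic program is intractable, and many approximations are surveyed in [2]. A tractable alternative comes from application-oriented experiment design, which seeks the cheapest experiment after which a robust controller exists [3], [4].

The designs in [5], [6] explore with state feedback and Gaussian probing, and they predict the resulting information from a worst-case covariance. The work [7] also accounts for the movement of the estimate, which it treats as a scheduling variable. Its main result [7, Thm. 1] guarantees quadratic performance, provided that the covariance prediction is correct and certain set inclusions hold. However, the prediction is an upper bound on the covariance, whereas identification needs a lower bound. Moreover, one storage function has to serve all future estimates, which can make the design infeasible for every exploration length.

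Later work obtains excitation bounds from multisine inputs. The dual controller in [8] guarantees $H_2$ performance under the standing assumption $T\to\infty$. Sufficient conditions for a prescribed parameter accuracy of stable systems are given in [9] for finite horizons and in [10] for energy-bounded noise. In active learning, optimality up to constant factors is known for identification [11], [13] and for smooth control objectives [12]. These results do not treat the joint design of an experiment and a robust performance certificate.

We return to the setting of [7] and prove the following.

1. The performance guarantee holds at a finite horizon with probability at least $1-\delta$, with no covariance approximation and no assumed set inclusions. We also characterize when the design is feasible (Theorem 1).
2. The exploration cost is within an explicit factor of that of any adaptive policy with bounded average power and moderate terminal state that delivers the same kind of certificate, even a policy that knows the plant. The factor tends to one for long horizons and small initial uncertainty (Theorem 2). A pilot phase replaces smallness by quadratic stabilizability (Corollary 1).
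3. The design solves a problem on which [7] is infeasible for every horizon (Proposition 2). On a fully actuated family, its cost is optimal up to a universal constant among all data-based methods (Proposition 3).

The main device is a two-sided Lyapunov inequality. Its upper constant also serves as the multiplier of the robust synthesis, which makes the joint design convex.

Section II states the problem, and Section III develops the uncertainty, scheduling and excitation bounds. Section IV presents the algorithm and its analysis, and Section V concludes.

## II. Problem Statement

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For $D\succ0$, let
$$\mathcal E(\hat\theta,D)=\{\theta:(\theta-\hat\theta)D(\theta-\hat\theta)^\top\preceq I\}.$$
If $Y\succeq0$ is partitioned by state and input and $Y_{xx}\succ0$, let $K(Y)=Y_{ux}Y_{xx}^{-1}$ and $\Sigma(Y)=Y_{uu}-K(Y)Y_{xu}\succeq0$. With $I_K=\begin{bmatrix}I\\K\end{bmatrix}$,
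$$Y=I_{K(Y)}Y_{xx}I_{K(Y)}^\top+\operatorname{diag}(0,\Sigma(Y)).\tag{1}$$

*Setting.* Consider
$$x_{k+1}=\theta_{tr}\phi_k+w_k,\qquad \theta_{tr}=[A_{tr}\ \ B_{tr}],\qquad \phi_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $p=n+m$, known $x_0$ and independent $w_k\sim\mathcal N(0,I)$. A known noise variance $\sigma_w^2$ reduces to this case by scaling the signals.

Fix $\delta\in(0,1)$. Let $G$ be an $n\times p$ standard Gaussian matrix, and let $c$ be the $(1-\delta/4)$-quantile of $\|G\|^2$. By [19], $c\le(\sqrt n+\sqrt p+\sqrt{2\log(4/\delta)})^2$.

**Assumption 1.** For known $\hat\theta_0$ and $D_0\succ0$, the matrix $\theta_{tr}$ is distributed as $\hat\theta_0+G(cD_0)^{-1/2}$ and is independent of the noise.

This is the posterior resulting from the uniform prior and initial data of [7, Assumption 1]. We set $\Theta_0=\mathcal E(\hat\theta_0,D_0)$.

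*Control goal.* Let $z=Cx+D_uu+D_ww$ and
$$s(w,z)=w^\top Q_pw+2w^\top S_pz+z^\top R_pz,\qquad R_p\succ0.$$
A gain $K$ *meets the specification* for $\theta=[A\ B]$ if $A+BK$ is Schur and, for some $\epsilon_p>0$, the closed loop started at zero satisfies
$$\sum_k s(w_k,z_k)\le-\epsilon_p\sum_k|w_k|^2\qquad\text{for all }w\in\ell_2.$$
We want such a gain for $\theta_{tr}$ after $T$ steps of exploration. The exploration cost is $\operatorname{tr}(Q_e\Phi_T)$, where $Q_e=\operatorname{diag}(Q,R)\succ0$ and $\Phi_T=\sum_{k<T}\phi_k\phi_k^\top$.

## III. Preliminaries

### A. Uncertainty Bound

Define
$$D_T=D_0+\Phi_T/c,\qquad \hat\theta_T=\Big(c\hat\theta_0D_0+\sum_{k<T}x_{k+1}\phi_k^\top\Big)(cD_T)^{-1}.$$
Suppose that the inputs depend only on past data and independent randomization, and that $T$ is fixed or a bounded stopping time. By Gaussian conjugacy (cf. [5]), the law of $\theta_{tr}$ given the data is that of
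$$\hat\theta_T+G(cD_T)^{-1/2}.\tag{2}$$

**Lemma 1.** Under these conditions and Assumption 1, with probability at least $1-3\delta/4$,
$$\theta_{tr}\in\Theta_0,\qquad\hat\theta_T\in\Theta_0,\qquad\theta_{tr}\in\mathcal E(\hat\theta_T,D_T).$$

*Proof.* The first and third inclusions each fail with probability $\delta/4$. By (2), the reflected point $2\hat\theta_T-\theta_{tr}$ has the same law as $\theta_{tr}$, so it lies outside $\Theta_0$ with probability $\delta/4$. If both points lie in the convex set $\Theta_0$, then so does their midpoint $\hat\theta_T$. ∎

### B. Gain Scheduling Approach

We use the S-lemma in the following form.

**Lemma 2.** Let $f(y_1,y_2,\xi)$ be a quadratic form with $y_1\in\mathbb R^n$ and $\xi\in\mathbb R^p$, where $y_2$ may be absent. Then $f(y_1,y_2,\Delta^\top y_1)\ge0$ for all $(y_1,y_2)\ne0$ and all $\Delta\in\mathcal E(0,D)$ if and only if $f+\alpha(\xi^\top D\xi-|y_1|^2)$ is positive semidefinite for some $\alpha\ge0$. The same holds with strict inequality, positive definiteness and $\alpha>0$.

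*Proof.* The vectors $\Delta^\top y_1$ are exactly the $\xi$ with $\xi^\top D\xi\le|y_1|^2$. For $y_1\neq 0$, such a $\xi$ is attained by $\Delta=y_1\xi^\top/|y_1|^2$. Now apply the S-lemma for one constraint [17]. In the strict case, $\alpha$ can be increased slightly. ∎

The specification can only be met if $\Lambda=S_pR_p^{-1}S_p^\top-Q_p\succ0$, which we assume. Put
$$\Psi(\theta)=\begin{bmatrix}\theta\\R_p^{1/2}[C\ \ D_u]\end{bmatrix},\quad E=\begin{bmatrix}I\\R_p^{1/2}D_w+R_p^{-1/2}S_p^\top\end{bmatrix},\quad\Omega=E\Lambda^{-1}E^\top .$$
Completing the square gives $s=|\tilde z|^2-w^\top\Lambda w$, where $(x^+,\tilde z)=\Psi(\theta)\phi+Ew$.

A pair $(K,N)$ with $N\succ0$ *certifies* $\theta$ if $V(x)=x^\top N^{-1}x$ satisfies $V(x^+)-V(x)+s<0$ for $u=Kx$ and all $(x,w)\ne0$. This says that $\operatorname{diag}(N,I)^{-1/2}[\Psi(\theta)I_KN^{1/2}\ \ E\Lambda^{-1/2}]$ has norm below one, that is,
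$$\Psi(\theta)I_KNI_K^\top\Psi(\theta)^\top+\Omega\prec\operatorname{diag}(N,I).\tag{3}$$
By the bounded real lemma, $K$ meets the specification for $\theta$ if and only if (3) holds for some $N\succ0$.

The information matrices that suffice for every future estimate form the set
$$\mathcal D=\{D\succ0:\ \text{for each }\hat\theta\in\Theta_0,\text{ some pair }(K,N)\text{ certifies all of }\mathcal E(\hat\theta,D)\}.$$
Both $K$ and $N$ may depend arbitrarily on $\hat\theta$, whereas $N$ is constant in [7].

To describe $\mathcal D$ by linear matrix inequalities (LMIs), let
$$L(\hat\theta;Y,\mu,\tau,\Pi)=\operatorname{diag}(Y_{xx}-\tau I,\ \mu I,\ \Pi)-\operatorname{diag}(\mu\Omega,0)-\begin{bmatrix}\Psi(\hat\theta)\\I\end{bmatrix}Y\begin{bmatrix}\Psi(\hat\theta)\\I\end{bmatrix}^\top$$
and $M(\hat\theta)=I-(\hat\theta-\hat\theta_0)D_0(\hat\theta-\hat\theta_0)^\top$. Let $\mathcal K_d$ be the set of pairs $(\tau,\Pi)$ for which an identity
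$$\operatorname{diag}(L,Y,\mu)-\nu I=\sum_iU_i^\top U_i+\sum_j\tilde U_j^\top M\tilde U_j\tag{4}$$
holds with $\nu>0$. Here $Y=Y^\top$ and $\mu$ are polynomials in $\hat\theta$ of degree at most $d$, and $U_i,\tilde U_j$ are polynomial matrices of degree at most $d+1$.

Written with Gram matrices, (4) is a semidefinite constraint. The set $\mathcal K_d$ is a convex cone, and it is closed under increasing $\Pi$. Put $\mathcal D_d=\{D\succ0:(1,D)\in\mathcal K_d\}$.

**Proposition 1.**

(a) If $\tau>0$, $D\succ0$ and $(\tau,\tau D)\in\mathcal K_d$, then for every $\hat\theta\in\Theta_0$ the pair $(K(Y),Y_{xx}/\mu)$, evaluated at $\hat\theta$, certifies all of $\mathcal E(\hat\theta,D)$.

(b) The sets $\mathcal D_d$ increase with $d$, and their union is $\mathcal D$.

(c) $\mathcal D\neq\emptyset$ if and only if every $\theta\in\Theta_0$ admits a gain meeting the specification.

*Proof.* (a) On $\Theta_0$, identity (4) gives $L\succ0$, $Y\succ0$ and $\mu>0$. By Lemma 2,
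$$\Psi(\theta)Y\Psi(\theta)^\top+\mu\Omega\prec\operatorname{diag}(Y_{xx},\mu I)\qquad\text{for all }\theta\in\mathcal E(\hat\theta,D).$$
Dividing by $\mu$ and using (1) gives (3).

(b) Monotonicity is clear, and (a) gives $\mathcal D_d\subset\mathcal D$. Let $D\in\mathcal D$ and $\hat\theta\in\Theta_0$, with certifying pair $(K,N)$. Lemma 2 gives $\alpha>0$ with $L(\hat\theta;I_KNI_K^\top,1,\alpha,\alpha D)\succ0$. After dividing by $\alpha$ and perturbing $Y$, we have $Y\succ0$ and $\mu>0$ with $L(\hat\theta;Y,\mu,1,D)\succ0$.

These inequalities persist near $\hat\theta$ and are affine in $(Y,\mu)$. As in [14], a partition of unity gives a continuous solution on the compact set $\Theta_0$, and uniform approximation gives a polynomial one.

The theorem of Scherer and Hol [15] states that a symmetric polynomial matrix that is positive definite on $\{M\succeq0\}$ has a representation as in (4), provided that $r^2-\|\hat\theta-\hat\theta_0\|_F^2$ has the form of the right-hand side of (4) for some $r$. This holds here, because
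$$n-\lambda_{\min}(D_0)\|\hat\theta-\hat\theta_0\|_F^2-\operatorname{tr}M$$
is a sum of squares. Hence $D\in\mathcal D_d$ for some $d$.

(c) Necessity is clear. Conversely, each pair certifies an open set of plants, and these sets cover $\Theta_0$. By compactness there is $r>0$ such that each closed ball of radius $r$ centered in $\Theta_0$ lies in one of them. Thus $r^{-2}I\in\mathcal D$. ∎

### C. Exploration and parameter estimation bounds

We describe the experiment by a matrix $\Xi\succeq0$ and a scalar $\tau$ such that
$$I\preceq\Xi_{xx}-\theta\,\Xi\,\theta^\top\preceq\tau I\qquad\text{for all }\theta\in\Theta_0.\tag{5}$$
In particular, $\Xi_{xx}\succeq I$ and $\tau\ge1$. The left inequality is the robust covariance bound of [5]. The right one limits the amount by which $\Xi$ can overstate the covariance.

By Lemma 2, (5) is equivalent to the existence of $\alpha,\beta\ge0$ with
$$\begin{bmatrix}\Xi_{xx}-(\tau-\beta)I&0\\0&-\beta D_0\end{bmatrix}\preceq\begin{bmatrix}\hat\theta_0\\I\end{bmatrix}\Xi\begin{bmatrix}\hat\theta_0\\I\end{bmatrix}^\top\preceq\begin{bmatrix}\Xi_{xx}-(1+\alpha)I&0\\0&\alpha D_0\end{bmatrix}.\tag{6}$$
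The exploration input, with independent probing signals $e_k$, is
$$u_k=K_ex_k+e_k,\qquad K_e=K(\Xi),\qquad e_k\sim\mathcal N(0,\Sigma_e),\qquad\Sigma_e=\Sigma(\Xi)/\tau.\tag{7}$$

**Lemma 3.** If the inequalities in (5) hold at $\theta=[A\ B]$, then $F=A+BK_e$ is Schur, and the stationary covariance $\Gamma$ of $\phi_k$ under (7) satisfies $\Xi/\tau\preceq\Gamma\preceq\Xi$.

*Proof.* By (1), $\theta\Xi\theta^\top=F\Xi_{xx}F^\top+\tau B\Sigma_eB^\top$. Therefore
$$I+B\Sigma_eB^\top\preceq\Xi_{xx}-F\Xi_{xx}F^\top\preceq\tau(I+B\Sigma_eB^\top),$$
so $F$ is Schur. Comparison with $\Gamma_{xx}-F\Gamma_{xx}F^\top=I+B\Sigma_eB^\top$ gives $\Xi_{xx}/\tau\preceq\Gamma_{xx}\preceq\Xi_{xx}$. Finally, compare $\Gamma=I_{K_e}\Gamma_{xx}I_{K_e}^\top+\operatorname{diag}(0,\Sigma_e)$ with (1). ∎

To pass to finite horizons, we use two standard facts.

* **(F1)** If $y\sim\mathcal N(0,H)$, then $\big||y|^2-\operatorname{tr}H\big|\le2\|H\|_F\sqrt t+2\|H\|t$ with probability at least $1-2e^{-t}$ [18].
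* **(F2)** The unit sphere of $\mathbb R^j$ contains a net of at most $9^j$ points $v$ such that $\|X\|\le2\max_v|v^\top Xv|$ for every symmetric $X$ [19].

Throughout, we take
$$t=p\log9+\log(8/\delta)+|x_0|^2,$$
although any larger value also works. The next lemma is an explicit version of a familiar concentration argument (cf. [20]). That a covariance bound controls the mixing rate is an idea from [16].

**Lemma 4.** In Lemma 3, suppose that $\Xi_{xx}\preceq\kappa I$ and $\varepsilon:=13\sqrt{\kappa t/T}<1$. Then, for the plant $\theta$, with probability at least $1-\delta/4$,
$$(1-\varepsilon)\,T\,\Xi/\tau\preceq\Phi_T\preceq(1+\varepsilon)\,T\,\Xi.\tag{8}$$

*Proof.* Let $P=\Gamma_{xx}$, so that $I\preceq P\preceq\kappa I$. Write $e_k=\Sigma_e^{1/2}g_k$ with standard Gaussian $g_k$, and put $\zeta_k=(P^{-1/2}x_k,g_k)$. Then $\phi_k=W\zeta_k$ for a matrix $W$ with $WW^\top=\Gamma$. By Lemma 3, it suffices to show that $Z=[\zeta_0\cdots\zeta_{T-1}]/\sqrt T$ satisfies $\|ZZ^\top-I\|\le\varepsilon$.

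We have $\zeta_{k+1}=\bar F\zeta_k+\omega_k$, where
$$\bar F=\begin{bmatrix}P^{-1/2}FP^{1/2}&P^{-1/2}B\Sigma_e^{1/2}\\0&0\end{bmatrix},\qquad\operatorname{Cov}(\omega_k)=\operatorname{diag}(P^{-1},I)=I-\bar F\bar F^\top.$$
Hence $\|\bar F\|\le q:=\sqrt{1-1/\kappa}$. Put $a=\varepsilon/13$, and split $Z=Z_m+Z_c$ into its mean and its centered part. Then $\|Z_m\|_F^2\le\kappa|x_0|^2/T\le a^2$.

The covariance of $\zeta_k$ is $I-\bar F^k\operatorname{diag}(I,0)(\bar F^k)^\top$. For a unit vector $v$, the covariance $H$ of $\sqrt T Z_c^\top v$ therefore satisfies $|H_{jk}|\le q^{|j-k|}$ and $T-\kappa\le\operatorname{tr}H\le T$. It follows that
$$\|H\|\le\frac{1+q}{1-q}\le4\kappa,\qquad\|H\|_F^2\le4\kappa T.$$
By (F1) and (F2), outside an event of probability at most $2\cdot9^pe^{-t}\le\delta/4$,
$$\|Z_cZ_c^\top-I\|\le2(4a+9a^2)\le9.4a.$$
In that case $\|Z_c\|\le1.32$, and so $\|ZZ^\top-I\|\le9.4a+2.64a+a^2\le13a$. ∎

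## IV. Dual Control

### A. Proposed Algorithm

Fix $T$, $d$ and $\kappa\ge1$ with $\varepsilon=13\sqrt{\kappa t/T}<1$. The design problem is
$$\begin{aligned}\text{minimize}\quad&J=(1+\varepsilon)\,T\operatorname{tr}(Q_e\Xi)\\ \text{subject to}\quad&\Xi\succeq0,\quad\Xi_{xx}\preceq\kappa I,\quad\alpha,\beta\ge0,\quad(6),\\&\big(\tau,\ \tau D_0+(1-\varepsilon)T\,\Xi/c\big)\in\mathcal K_d.\end{aligned}\tag{9}$$
The guaranteed information $\bar D=D_0+(1-\varepsilon)T\Xi/(c\tau)$ is not linear in the variables, but $\tau\bar D$ is. Hence (9) is a single semidefinite program in $\Xi,\tau,\alpha,\beta$ and the coefficients in (4). It needs no linearization around a candidate gain and no search over multipliers.

**Algorithm 1**

1. Compute a feasible point of (9), preferably a near-optimal one.
2. Apply (7) for $k=0,\dots,T-1$.
3. Compute $\hat\theta_T$. If $\hat\theta_T\in\Theta_0$, apply $K_{\rm new}=K(Y(\hat\theta_T))$ from then on. Otherwise keep $K_e$.

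### B. Theoretical analysis

**Theorem 1.** Let Assumption 1 hold.

(a) For every feasible point of (9), with probability at least $1-\delta$ over the prior, the noise and the probing, $K_{\rm new}$ is well defined, it meets the specification for $\theta_{tr}$, and the exploration cost is at most $J$.

(b) Problem (9) is feasible for some $(T,\kappa,d)$ if and only if both of the following hold:

* **(C1)** There are $K$ and $W\succ0$ with $(A+BK)W(A+BK)^\top\prec W$ for all $[A\ B]\in\Theta_0$.
* **(C2)** Every $\theta\in\Theta_0$ admits a gain meeting the specification.

In that case, for suitable fixed $\kappa$ and $d$, it is feasible for all large $T$.

*Proof.* **Part I.** Apply Lemma 4 conditionally on each value $\theta_{tr}\in\Theta_0$. Together with Lemma 1, this shows that (8) and the three inclusions of Lemma 1 hold jointly with probability at least $1-\delta$.

On this event, the upper bound in (8) gives the cost bound. The lower bound gives $D_T\succeq\bar D$, and hence $\theta_{tr}\in\mathcal E(\hat\theta_T,\bar D)$. Since $\hat\theta_T\in\Theta_0$ and $(\tau,\tau\bar D)\in\mathcal K_d$, Proposition 1(a) proves (a).

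**Part II.** Feasibility implies (C1) by the proof of Lemma 3, and (C2) by Proposition 1.

Conversely, assume (C1) and (C2). By compactness, the matrix
$$\Xi^\circ=s_1\big(I_KWI_K^\top+s_2\operatorname{diag}(0,I)\big)\succ0$$
satisfies the left inequality in (5) for small $s_2>0$ and large $s_1$. The right inequality and the bound on $\Xi_{xx}$ hold with $\tau=\kappa=\|\Xi^\circ_{xx}\|$. By Proposition 1, some $\mathcal D_d$ contains a matrix $D$. For all large $T$ we have $\varepsilon<1$ and $\bar D\succeq D$, so (9) is feasible. ∎

Condition (C1) is also imposed by the exploration LMI of [7]. Condition (C2) is necessary for any guarantee that covers $\Theta_0$.

We next compare (9) with arbitrary experiments. Fix $\kappa'\ge1$. We call $(T',J')$ *attainable at $\theta$* if some causal policy, applied to the plant $\theta$, achieves
$$D_{T'}\in\mathcal D_d,\qquad\operatorname{tr}(Q_e\Phi_{T'})\le J',\qquad\Phi_{T'}\preceq\kappa'T'I,\qquad|x_{T'}|^2\le\sqrt{\kappa'tT'}\tag{10}$$
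with probability at least $\delta$. The policy may be nonlinear, randomized and adaptive, and it may know $\theta$. Only probability $\delta$ is required of it, not $1-\delta$.

**Theorem 2.** Let $\rho=\|D_0^{-1}\|^{1/2}$ and $\vartheta=\max\{1,\max_{\theta\in\Theta_0}\|\theta\|\}$. Suppose that $(T',J')$ is attainable at some $\theta\in\Theta_0$ and that
$$\eta:=\vartheta\big(4\kappa'\rho+19\sqrt{\kappa't/T'}\big)\le1/10.$$
Then (9), with $T=\lfloor(1+3\eta)T'\rfloor$ and $\kappa=2\kappa'$, has a feasible point with
$$J\le(1+6\eta)J'.$$
If $\mathcal D_d$ is replaced by $\mathcal D$ in (10), the conclusion holds for all large $d$.

*Proof.* **Part I.** We show that some successful trajectory has an almost stationary empirical covariance. Put $b=\sqrt{\kappa't/T'}<1$ and $X=\Phi_{T'}/T'$. Summing $x_{k+1}x_{k+1}^\top$ over $k<T'$ gives
$$T'(X_{xx}-\theta X\theta^\top-I)=x_0x_0^\top-x_{T'}x_{T'}^\top+S,\tag{11}$$
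where
$$S=\sum_{k<T'}\big(\theta\phi_kw_k^\top+w_k\phi_k^\top\theta^\top+w_kw_k^\top-I\big).$$

For a unit vector $v$, let $m_v=\sum_k(v^\top\theta\phi_k)(v^\top w_k)$ and $h_v=\sum_k(v^\top\theta\phi_k)^2$. By causality, $\mathbb E\exp(\lambda m_v-\lambda^2h_v/2)=1$ for every real $\lambda$. With $h=\vartheta^2\kappa'T'$ and $\lambda=\pm\sqrt{2t/h}$, Markov's inequality gives
$$\mathbb P\big(|m_v|>\sqrt{2th},\ h_v\le h\big)\le2e^{-t}.$$
By (F1), $|\sum_k(v^\top w_k)^2-T'|\le4bT'$ except with probability $2e^{-t}$.

Over the net of (F2), these exceptional events have total probability at most $4\cdot9^ne^{-t}<\delta$. Hence some trajectory satisfies (10) and avoids all of them. Fix this trajectory. By (10), $h_v\le h$ for every $v$, so $\|S\|\le2(2\sqrt2\,\vartheta+4)bT'$. Also $\|x_0x_0^\top-x_{T'}x_{T'}^\top\|\le bT'$, by (10) and $|x_0|^2\le t\le bT'$. Thus (11) yields
$$\|X_{xx}-\theta X\theta^\top-I\|\le15\vartheta b.$$

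Every $\theta'\in\Theta_0$ satisfies $\|\theta'-\theta\|\le2\rho$, and hence $\|\theta'X\theta'^\top-\theta X\theta^\top\|\le4\vartheta\kappa'\rho$. Therefore
$$(1-\eta)I\preceq X_{xx}-\theta'X\theta'^\top\preceq(1+\eta)I\qquad\text{for all }\theta'\in\Theta_0.$$

**Part II.** Take $\Xi=X/(1-\eta)$ and $\tau=(1+\eta)/(1-\eta)\le1+2.3\eta$. Then (5) holds and $\Xi_{xx}\preceq2\kappa'I$.

Since $\eta T'\ge19$, we have $T\ge\tau T'$. Moreover, $\varepsilon\le13\sqrt2\,b\le\eta$. Consequently $(1-\varepsilon)T\Xi/\tau\succeq\Phi_{T'}$, so $\bar D\succeq D_{T'}\in\mathcal D_d$, and the last constraint of (9) holds. The objective satisfies
$$J\le\tau(1+3\eta)J'\le(1+6\eta)J'.$$
For the final statement, apply Proposition 1(b) to the matrix $D_{T'}$ of the fixed trajectory. ∎

If $\Theta_0$ is large, the term $\rho$ can be reduced by a pilot phase, a standard device in active learning (cf. [11]–[13]). Given $T'$, consider the following two-stage procedure.

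1. Apply (7), with $\Xi^\circ$ and $\tau=\|\Xi^\circ_{xx}\|$ from the proof of Theorem 1, for $T_1=\lceil T'^{2/3}\rceil$ steps.
2. Run Algorithm 1 from $x_{T_1}$, imposing (5) on $\Theta_1=\mathcal E(\hat\theta_{T_1},D_{T_1})$ and replacing $t$ by $t_1=t+|x_{T_1}|^2$. Choose $T$ and $\kappa$ as in Theorem 2, with $\eta$ computed from $\Theta_1$ and $t_1$, and stop if $\eta>1/10$.

In the second stage, the last constraint of (9) is unchanged, the program is solved to additive accuracy one, and the final estimate uses all data.

**Corollary 1.** Let Assumption 1 and (C1) hold. There is a constant $C_*$, depending only on $\hat\theta_0,D_0,x_0,\delta,Q_e,\kappa'$, such that for every $T'\ge C_*$ the following holds with probability at least $1-2\delta$. Whenever $(T',J')$ is attainable at $\theta_{tr}$, the two-stage procedure returns a gain meeting the specification for $\theta_{tr}$, within $T'+C_*T'^{2/3}$ steps and at cost at most $J'+C_*T'^{2/3}$.

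*Proof.* Take $T'$ large. Outside an event of probability at most $3\delta/4+4(\delta/4)$, the inclusions of Lemma 1 hold at the final time, and so do the following four statements:

* The pilot satisfies (8) with $\varepsilon\le1/2$, by Lemma 4.
* $|x_{T_1}|^2=O(1)$, by Markov's inequality. Indeed, the proof of Lemma 4 gives $\mathbb E|x_{T_1}|^2\le\|\Xi^\circ_{xx}\|(n+|x_0|^2)$ for each plant in $\Theta_0$.
* $\theta_{tr}\in\Theta_1$, by (2).
* The second stage, if it is run, satisfies (8). This is Lemma 4, conditional on the pilot data and on $\theta_{tr}\in\Theta_1$.

The pilot then costs $O(T_1)$, and $\|D_{T_1}^{-1}\|=O(1/T_1)$. Hence $\eta=O(T'^{-1/3})$.

The proof of Theorem 2 uses only that the ellipsoid in (5) contains $\theta$, together with its constants $\rho$ and $\vartheta$. It therefore applies to $\Theta_1$ and $t_1$. The second stage is feasible with $J\le(1+6\eta)J'+1$, and Part I of the proof of Theorem 1 gives the performance and cost guarantees. By (10) we may assume $J'\le\kappa'T'\operatorname{tr}Q_e$, so all excess terms are $O(T'^{2/3})$. ∎

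### C. Discussion

*The covariance assumption.* If a state covariance bound satisfies the robust Lyapunov inequality of [7], then so does every larger multiple of it, for the same gain and probing variance. The predicted information can thus grow while the experiment stays the same. In (5), such inflation forces $\tau$ to grow, and only $\Xi/\tau$ is counted as information.

*The common storage function.* For given $\hat\theta_0$ and $D_0$, feasibility of the program in [7] implies (C1) and (C2), and hence feasibility of (9) for large $T$. The converse fails.

**Proposition 2.** There is an instance with $n=2$ and $m=1$ that satisfies (C1) and (C2) and has the following properties. No fixed gain meets the specification on all of $\Theta_0$. No scheduled gain certifies all of $\Theta_0$ with a common $N$, even if the plant is known exactly. In particular, the program of [7] with this $\hat\theta_0$ and $D_0$ is infeasible for every $T$.

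*Proof.* In this proof, subscripts denote components. Let $r=0.41$ and consider the plants
$$x_1^+=ax_1+x_2+w_1,\qquad x_2^+=a'x_1+u+w_2,\qquad a^2+a'^2\le r^2.\tag{12}$$
We require an $\ell_2$ gain below $\sqrt3$ from $w$ to $z=x_1$. Let $\hat\theta_0$ be the plant with $a=a'=0$, and let $D_0=\operatorname{diag}(r^{-2},\ell,\ell)$. Then $\Theta_0$ contains the plants (12) and lies within distance $\ell^{-1/2}$ of them.

**Part I.** Conditions (C1) and (C2) are open, so for large $\ell$ it suffices to check them on (12). With $u=0$ and $w=0$, the function $x_1^2+3x_2^2$ decreases to at most $3r^2x_1^2+2x_2^2$, which gives (C1).

The feedback $u=-a(ax_1+x_2)-a'x_1$ gives a nilpotent closed loop with $z(k)=w_1(k-1)+aw_1(k-2)+w_2(k-2)$. Its squared gain is $(1+|a|)^2+1<3$, which gives (C2).

**Part II.** A common storage function satisfies $V(x)\ge x_1^2+V(x^+)-3|w|^2$ for $a=\pm r$ and $a'=0$. This first gives $V(x)\ge x_1^2$. Substituting this bound for $V(x^+)$ and maximizing over $w_1$ and the sign of $a$ gives
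$$V(x)\ge x_1^2+\tfrac32(r|x_1|+|x_2|)^2.$$
Substitute once more, at $x=(0,1)$, with $w_1=1$ and $w_2=\pm2r$ having the sign of $u$. This yields
$$V(0,1)\ge4+\tfrac32(4r)^2-3(1+4r^2)=1+12r^2>3.$$
But $x=0$ and $w=(0,1)$ give $V(0,1)\le3$, a contradiction.

**Part III.** For $u=k_1x_1+k_2x_2$, the transfer matrix is $[\lambda-k_2\ \ 1]/\chi(\lambda)$, with $\chi(\lambda)=(\lambda-a)(\lambda-k_2)-a'-k_1$. Suppose that this gain meets the specification on (12).

Stability gives $\chi(\pm1)>0$. The gain bound at $\lambda=\pm1$, for the worst $(a,a')$, then implies
$$1-k_1\mp k_2>(r+3^{-1/2})\sqrt{(1\mp k_2)^2+1},$$
where $r+3^{-1/2}>0.98$. Adding the two inequalities gives $k_1<-0.38$. Stability at $(a,a')=(0,-r)$ gives $k_1>-0.59$, and then the displayed inequalities give $|k_2|<0.61$.

For this plant, $3|\chi(i)|^2<3(0.21^2+k_2^2)<2+k_2^2$, which violates the gain bound at $\lambda=i$. ∎

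*Dependence on the dimension.* The constant $c$ is $O(n+m+\log(1/\delta))$, whereas the chi-squared quantile used in [5], [7], [8] has $n(n+m)$ degrees of freedom. On the following family, the resulting cost has the best possible order, whatever certificate is used. Related lower bounds for identification appear in [13].

**Proposition 3.** Let $m=n$, $\hat\theta_0=[0\ \ I]$, $D_0=16I$, $x_0=0$, $Q_e=I$ and $\delta\le1/2$. Require an $\ell_2$ gain below $1+r$ from $w$ to $z=x$, where $0<r\le r_0$ for a universal $r_0\le1$. Put $J_*=n(n+\log(1/\delta))/r^2$.

Then (9) is feasible with $J=O(J_*)$ for suitable $T,\kappa,d$. Conversely, every data-based method of bounded duration that meets the specification at cost at most $J$ with probability at least $1-\delta$ has $J=\Omega(J_*)$. Both implied constants are universal.

*Proof.* **Part I.** For $[\hat A\ \hat B]\in\Theta_0$, the gain $K=-\hat B^{-1}\hat A$ has norm at most $1/3$. On $\mathcal E(\hat\theta,9r^{-2}I)$, the matrix $F=A+BK$ therefore satisfies $\|F\|<f:=r/2$. Since
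$$|Fx+w|^2\le|Fx|^2/f+|w|^2/(1-f)$$
and $1/(1-f)\le1+r$, the storage function $|x|^2/(1-f)$ certifies this set. Thus $9r^{-2}I\in\mathcal D$.

On $\Theta_0$ we have $3AA^\top+BB^\top\preceq\frac74I$. So $\Xi=\operatorname{diag}(3I,I)$ satisfies (5) with $\tau=\kappa=3$. For large $d$, any $T\ge\max\{2028\,t,\ 54c/r^2\}$ is feasible, with $J\le6nT$.

**Part II.** Let $K$ be the returned gain and $F=A_{tr}+B_{tr}K$. For a unit vector $v$, apply $w_0=v$, followed by a unit disturbance parallel to $Fv$. The squared gain is then at least $(1+(1+|Fv|)^2)/2\ge(1+|Fv|/2)^2$. So the specification forces $|Fv|<2r$.

If the cost is at most $J$, there is a data-dependent unit vector $v$ with $v^\top(cD_T)_{xx}v\le16c+J/n$. By (2), given the data, $Fv$ is Gaussian with covariance $\sigma^2I$. The Cauchy–Schwarz inequality gives
$$\sigma^2=v^\top I_K^\top(cD_T)^{-1}I_Kv\ge(16c+J/n)^{-1}.$$
A ball of given radius has the largest Gaussian measure when it is centered at the mean. Hence
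$$1-\delta\le\mathbb P\big(\chi_n^2\le4r^2(16c+J/n)\big).$$
The $(1-\delta)$-quantile of $\chi^2_n$ is $\Omega(n+\log(1/\delta))$, while $c=O(n+\log(1/\delta))$. The claim follows for small $r_0$. ∎

*Limitations.*

* The probabilities in Theorem 1 are Bayesian, as in [7].
* Problem (9) has polynomial size for fixed $d$, but we give no bound on the degree needed.
* We do not claim that (9) is feasible at the same horizon as the program in [7].
* Theorem 2 and Corollary 1 concern certificates described by $\mathcal D$. They do not cover other credible regions, or accuracy targets that depend on the realized estimate.
* Short experiments of very high power and non-Gaussian noise are not covered. The multisine designs in [9], [10] remain relevant there.

## V. Conclusion

We gave a convex robust dual control design for Gaussian linear systems whose performance and cost guarantees hold at a finite horizon without a covariance approximation. With a scheduled storage function, the design is feasible for suitable parameters exactly under (C1) and (C2). For bounded average power and a moderate terminal state, a pilot phase followed by linear feedback with Gaussian probing is asymptotically as cheap as any adaptive experiment that delivers the same kind of certificate. Degree bounds and the removal of (C1) remain open.

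## References

[1] A. A. Feldbaum, "Dual control theory I," *Avtomatika i Telemekhanika*, 1960.

[2] A. Mesbah, "Stochastic model predictive control with active uncertainty learning: A survey on dual control," *Annual Reviews in Control*, 2018.

[3] X. Bombois, G. Scorletti, M. Gevers, P. Van den Hof, R. Hildebrand, "Least costly identification experiment for control," *Automatica*, 2006.

[4] M. Barenthin, H. Hjalmarsson, "Identification and control: Joint input design and $H_\infty$ state feedback with ellipsoidal parametric uncertainty via LMIs," *Automatica*, 2008.

[5] J. Umenberger, M. Ferizbegovic, T. B. Schön, H. Hjalmarsson, "Robust exploration in linear quadratic reinforcement learning," *NeurIPS*, 2019.

[6] M. Ferizbegovic, J. Umenberger, H. Hjalmarsson, T. B. Schön, "Learning robust LQ-controllers using application oriented exploration," *IEEE Control Systems Letters*, 2020.

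[7] J. Venkatasubramanian, J. Köhler, J. Berberich, F. Allgöwer, "Robust dual control based on gain scheduling," arXiv:2004.04563.

[8] J. Venkatasubramanian, J. Köhler, J. Berberich, F. Allgöwer, "Sequential learning and control: Targeted exploration for robust performance," arXiv:2301.07995.

[9] J. Venkatasubramanian, J. Köhler, F. Allgöwer, "Beyond asymptotics: Targeted exploration with finite-sample guarantees," arXiv:2504.02380.

[10] J. Venkatasubramanian, J. Köhler, M. Cannon, F. Allgöwer, "Robust targeted exploration for systems with non-stochastic disturbances," arXiv:2412.20426.

[11] A. Wagenmaker, K. Jamieson, "Active learning for identification of linear dynamical systems," *COLT*, 2020.

[12] A. Wagenmaker, M. Simchowitz, K. Jamieson, "Task-optimal exploration in linear dynamical systems," *ICML*, 2021.

[13] K. Ito, A. Proutiere, "Optimal centered active excitation in linear system identification," arXiv:2604.05518.

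[14] P.-A. Bliman, "An existence result for polynomial solutions of parameter-dependent LMIs," *Systems & Control Letters*, 2004.

[15] C. W. Scherer, C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, 2006.

[16] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar, "Online linear quadratic control," *ICML*, 2018.

[17] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.

[18] B. Laurent, P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 2000.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press, 2012.

[20] Y. Jedra, A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," *IEEE CDC*, 2020.
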